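# Bin Packing and Cutting Stock in Time Single-Exponential in the Largest Item Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudo-polynomial models for bin packing and cutting stock grow with the bin capacity, and they struggle when large bins hold many small items. We show that the exponential part of the complexity can be bounded by the item weights alone, with a single-exponential dependence. If there are $m$ distinct integer weights, all at most $W$, then the optimal value can be computed in time $(2W/m)^{O(m)}\le 2^{O(W)}$ times a polynomial in the input length, for any capacity and any demands written in binary. The best previous bound was $W^{O(m)}$, which can reach $2^{\Theta(W\log W)}$. The algorithm rests on a new formulation in which bins holding many different items are pooled, and are described only by congruences and by their total load. With $T$ different capacities, feasibility can be decided with exponential factor $((2W+T)/m)^{O(m)}$.

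We also prove conditional lower bounds. If nondeterministic linear time on multitape Turing machines requires exponential deterministic time, then our exponent for identical bins is optimal up to a constant factor in the range where $W$ is polynomial in $m$. In particular, instances with $n$ items and capacity $c$ cannot then be solved in time $2^{o(c)}n^{O(1)}$. Under the exponential time hypothesis, we exclude time $2^{o(c/\log c)}n^{O(1)}$.

**Keywords:** bin packing, cutting stock, exact algorithms, large capacity, variable size, lower bounds.

## 1 Introduction

In the *bin packing problem* (BPP), $n$ items with integer weights must be assigned to as few bins of capacity $c$ as possible. In the *cutting stock problem* (CSP), the same input is given compactly, as $m$ distinct weights with their demands. We denote the largest weight by $W$. Both problems are strongly NP-hard, so exact methods are expected to take exponential time. The question is which feature of an instance has to appear in the exponent.

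Two families of integer models are in common use. The model of Gilmore and Gomory (1961) has one row per weight and one column per way of filling a bin. The *pseudo-polynomial* models have far fewer columns, but they need a row for each partial filling. They include one-cut (Dyckhoff 1981), arc-flow (Valério de Carvalho 1999), and the reflect model of Delorme and Iori (2020), which covers only half of the capacity. Delorme and Iori concluded that the instances that strain these models most have a large capacity and many light items.

The known worst-case bounds have the same weak point. Once the number of bins is fixed, arc-flow has $O(c)$ rows and at most three nonzero entries per column. The algorithm of Jansen and Rohwedder (2023), combined with the theorem of Beck and Fiala (1981), therefore solves it with exponential factor $2^{O(c)}$. Berndt et al. (2022) used this combination for an approximation scheme. The bound is poor when $c$ is much larger than $W$.

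Bounds that are free of $c$ come from the equivalent problem of minimizing the makespan on identical machines. Mnich and Wiese (2015) proved that it is fixed-parameter tractable in $W$. The best known factor is $W^{O(m)}$, due to Govzmann, Mnich, and Omlor (see Jansen et al. 2024b). It was extended to bins of different capacities by Jansen et al. (2024a) and Rohwedder (2025). For $m$ close to $W$, this factor is $2^{\Theta(W\log W)}$, so enlarging the bins appeared to make the problem harder.

On the negative side, the *exponential time hypothesis* (ETH) excludes the factors $2^{O(c^{1-\delta})}$ (Chen et al. 2014) and $W^{O(m^{1-\delta})}$ (Jansen et al. 2024b) for every $\delta>0$. For the parameter $m$ alone we refer to Goemans and Rothvoss (2020) and Jansen et al. (2025), and for a small number of bins to Bringmann et al. (2026).

In this paper we improve both sides. Our contributions are the following:

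- We prove that sufficiently large bins can all be filled exactly, provided that the items include a sufficiently varied reserve and that one congruence per bin holds.
- We derive a formulation, called *pool*, and use it to compute the optimal CSP value with exponential factor $(2W/m)^{O(m)}$. This is always $2^{O(W)}$, and it is $2^{o(W)}$ whenever $m=o(W)$.
- We obtain the factor $((2W+T)/m)^{O(m)}$ for packing into given bins of $T$ capacities. The same factor holds for the variable sized BPP with arbitrary costs, if the capacities are polynomial in $W$.
- We show that the exponent $m\log(2W/m)$ is optimal up to a constant factor when $W$ is polynomial in $m$. This assumes that nondeterministic linear time needs exponential deterministic time, which is not known to follow from ETH. Under ETH itself, we exclude the factor $2^{o(c/\log c)}$.

Section 2 gives the notation and some known tools. Section 3 presents the result on exact filling, and Section 4 the formulation and the algorithm. Section 5 treats problem variants, Section 6 gives the lower bounds, and Section 7 lists open questions. The longer proofs are collected in an appendix.

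## 2 The BPP, the CSP, and some known tools

### 2.1 Problem description and notation

Item type $j$ has weight $w_j$ and demand $d_j$, for $j=1,\dots,m$. The weights are distinct integers between 1 and $W$, so $m\le W$. For $a\in\mathbb N^m$ we write $w(a)=\sum_j w_ja_j$. Logarithms are binary, and $O^*(\cdot)$ hides a polynomial in the binary length of the input.

We work with the *packing feasibility problem* (PFP). We are given $b_t$ bins of capacity $c_t$, for $t=1,\dots,T$, and must decide whether all items fit. The optimal CSP value is found by binary search on $b_1$, with $T=1$.

An instance is *tight* if its total weight equals its total capacity. An instance with smaller total weight can be made tight by adding items of weight 1. This preserves the answer and adds at most one type. In a packing of a tight instance, every bin is full.

### 2.2 Cores, bundles, and Hall's theorem

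Any $g$ integers contain a nonempty subfamily whose sum is divisible by $g$, because two of their $g+1$ prefix sums are congruent. Removing such subfamilies repeatedly gives the following.

**Remark 1** *Any multiset of items can be split into $g$-bundles and one $g$-core. Each $g$-bundle has at most $g$ items and weight divisible by $g$. The $g$-core has fewer than $g$ items, and its weight is congruent to the total weight modulo $g$.*

The only external result that our algorithm needs is a classical one.

**Lemma 1** *(Hall 1952) Let $e_1,\dots,e_M\in\mathbb Z_M$ have sum 0. Then there are two orderings $x_1,\dots,x_M$ and $y_1,\dots,y_M$ of $\mathbb Z_M$ such that $x_i+y_i=e_i$ for all $i$.*

We first dispose of very large capacities, by a variant of the modular argument of Rohwedder (2025).

**Lemma 2** *From a tight PFP instance one can compute, in polynomial time, $m$ tight instances with the same items, at most $T+1$ bin types, and capacities below $2W^4$. The original instance is feasible if and only if one of them is.*

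Proof. Given in Appendix A. □

## 3 Filling many bins exactly

For a single bin, it is known that a dense set of weights realizes all targets in a wide range, subject to divisibility conditions (Galil and Margalit 1991, Bringmann and Wellnitz 2021). We need a version for many bins. The number of reserved items per bin must depend only on the density of the weights: a logarithmic dependence on $W$ would already spoil our running time.

**Lemma 3** *Let $h\ge4$ be an integer, and let $A\subseteq\{1,\dots,W\}$ have $|A|\ge W/h$. In time polynomial in $W$, one can compute a positive integer $g(A)\le h^4$ with the following property. Let $\nu\ge1$ be an integer, and consider a tight instance with weights at most $W$ in which*

*(i) there are at most $2\nu W$ bins;*

*(ii) every capacity is a multiple of $g(A)$ and is at least $h^6W$;*

*(iii) every weight in $A$ occurs at least $h^{15}\nu$ times.*

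*Then the instance is feasible.*

Proof. Given in Appendix B. □

The items outside the reserve in (iii) are arbitrary. As in the absorbing method (Rödl et al. 2006), we set the reserve aside, pack the other items greedily, and use the reserve to repair the result. Lemma 1 allows all bins to be repaired at once, with nothing left over.

**Example 1** *Let $W$ be even, $A=\{2,4,\dots,W\}$, and $h=4$.*

Here the construction gives $g(A)=2$. A bin of odd capacity must receive an item of odd weight. Once one such item is placed in each odd bin, and provided that the residual instance meets the size conditions of the lemma, no further decision is needed. This suggests that a model should record only the core of such a bin.

## 4 Pool, a formulation for bins with many items

Consider a tight instance whose largest capacity $c_{\max}$ is at most a fixed power of $2W$. We use scales $s=1,\dots,S$, where

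$$S=\lceil\log m\rceil+1,\qquad h_s=2^{s+1}\lceil W/m\rceil. \tag{1}$$

These values satisfy $2m\le2^S<4m$, $\;4\le h_s\le16W$, and $W/h_s\le m/2^{s+1}$.

A *layout* consists of

- a set $A_s$ of $\lceil m/2^{s+1}\rceil$ item types for each scale $s$; and
- a *level* $\ell(j)\in\{1,\dots,S\}$ for each item type $j$, with $\sum_j\ell(j)\le16m$.

Lemma 3 applies to the weights in $A_s$ with $h=h_s$. Let $g_s$ be the resulting modulus.

Each bin is either filled by an explicit pattern or sent to one of $S$ *pools*. The patterns for bin type $t$ are $P_t=\{a\in\mathbb N^m: w(a)=c_t\}$. Its cores for pool $s$ are

$$Q_{st}=\Big\{a\in\mathbb N^m:\ \sum\nolimits_ja_j<g_s,\ \ w(a)\equiv c_t \pmod{g_s}\Big\}$$

if $c_t\ge h_s^7W$, and $Q_{st}=\emptyset$ otherwise.

All variables are non-negative integers. Variable $\xi_{ta}$ counts the bins of type $t$ with pattern $a\in P_t$. Variable $\eta_{sta}$ counts those sent to pool $s$ with core $a\in Q_{st}$. Pool $s$ also receives $z_{sj}$ loose items of type $j$, and $\nu_s$ reserves, each made of $h_s^{15}$ items of every type in $A_s$. With slack variables $v_s$, the *pool formulation* $F_{PO}$ of the layout is

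$$\sum_{a}\xi_{ta}+\sum_{s,a}\eta_{sta}=b_t\qquad t=1,\dots,T \tag{2}$$

$$\sum_{t,a}a_j\xi_{ta}+\sum_{s,t,a}a_j\eta_{sta}+\sum_s z_{sj}+\sum_{s:\,j\in A_s}h_s^{15}\nu_s=d_j\qquad j=1,\dots,m \tag{3}$$

$$\sum_{t,a}\eta_{sta}+v_s-2W\nu_s=0\qquad s=1,\dots,S \tag{4}$$

$$\sum_{t,a}(c_t-w(a))\,\eta_{sta}-\sum_jw_jz_{sj}-h_s^{15}\nu_s\sum_{j\in A_s}w_j=0\qquad s=1,\dots,S. \tag{5}$$

Constraints (2) and (3) account for all bins and all items. Constraints (4) allow at most $2W$ pooled bins per reserve. Constraints (5) match the free capacity of each pool with the weight that it receives.

**Proposition 1** *If $F_{PO}$ has a solution for some layout, then the instance is feasible.*

Proof. Place the patterns and the cores in their bins. If $\nu_s=0$, then pool $s$ has no bins by (4) and no items by (5). Otherwise, its free capacities are multiples of $g_s$ and are at least $(h_s^7-h_s^4)W\ge h_s^6W$. By (4) and (5), Lemma 3 packs the loose items and the reserves into them. □

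The converse holds in a stronger form, which is the source of our running time. The *column* of a variable is the vector of its coefficients in the $r=m+2S$ rows (3)–(5). Give row $j$ of (3) the unit $\Delta_j=h_{\ell(j)}^{17}$. Give each row $i$ of (4) and (5) the unit $\Delta_i=\max\{c_{\max},(16W)^{17}\}$. For $x\in\mathbb R^r$, let

$$\|x\|=\sum_{i=1}^r|x_i|/\Delta_i .$$

We call a solution *light* if, for every $R$, the columns of any $R$ distinct variables with positive value have total norm at most $3(R+m)$.

**Proposition 2** *If the instance is feasible, then $F_{PO}$ has a light solution for some layout.*

Proof. Given in Appendix C. □

The proof is a dichotomy at each scale. If a few bins contain many copies of many types, then they can be pooled. When no such bins are left, large multiplicities are confined to $O(m/2^s)$ types. Large units are thus needed in few rows only, and the average level is bounded by a constant.

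### 4.1 Solving pool

We search for a light solution by repeated halving. The method is due to Jansen and Rohwedder (2023), and it was adapted to several bin types by Jansen et al. (2024a).

**Proposition 3** *For a given layout, there is an algorithm that accepts if $F_{PO}$ has a light solution, rejects if $F_{PO}$ has no solution, and runs in time $O^*\big(((2W+T)/m)^{O(m)}\big)$.*

Proof. Given in Appendix D. □

**Algorithm 1** `pool`

```
1: if the total weight exceeds the total capacity then return "infeasible"
2: add items of weight 1 until the instance is tight
3: for each instance produced by Lemma 2 do
4:     for each layout do
5:         if the algorithm of Proposition 3 accepts then return "feasible"
6: return "infeasible"
```

**Theorem 1** *Algorithm 1 decides the PFP in time $O^*\big(((2W+T)/m)^{O(m)}\big)$. In particular, the optimal value of a BPP or CSP instance can be computed in time*

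$$O^*\big((2W/m)^{O(m)}\big)\le O^*\big(2^{O(W)}\big),$$

*for any capacity and any demands.*

Proof. Correctness follows from Lemma 2 and Propositions 1–3. Adding one item type and one bin type does not affect the bound, so it remains to count the layouts. There are at most $\binom{16m}{m}=2^{O(m)}$ choices of levels. Since $m/2^{s+1}\le|A_s|\le5m/2^s$, there are at most $(e\,2^{s+1})^{5m/2^s}$ choices of $A_s$, and the product of these numbers over $s$ is $2^{O(m)}$. Finally, $m\log(2W/m)\le2W$. □

After Lemma 2, fewer than $2W^4$ distinct capacities remain. Algorithm 1 therefore also meets the $W^{O(m)}$ bound of Rohwedder (2025) for every $T$.

## 5 The variable sized BPP and makespan scheduling

In the *variable sized bin packing problem* (VSBPP), at most $b_t$ bins of type $t$ may be used, each at cost $p_t$, and the total cost is minimized.

**Proposition 4** *If all capacities are at most a fixed power of $2W$, then the optimal VSBPP value can be computed in time $O^*\big(((2W+T)/m)^{O(m)}\big)$, for any costs, availabilities, and demands.*

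Proof. Given in Appendix D. □

Theorem 1 also applies to makespan minimization, with processing times as weights. On machines with $T$ distinct speeds, a target makespan defines a PFP instance with at most $T$ capacities. The optimal makespan is an integer load divided by one of the speeds, so $T$ binary searches find it. It can thus be computed in time $O^*(2^{O(W)})$ on identical machines, and on uniform machines with $O(W)$ distinct speeds.

## 6 Lower bounds

We use the following assumption.

**Nondeterministic linear time hypothesis (NLH).** *There are a constant $\delta>0$ and a language accepted in time $O(N)$ by a nondeterministic multitape Turing machine, where $N$ is the input length, such that no deterministic algorithm decides the language in time $O(2^{\delta N})$.*

Our reduction has to use a capacity that is linear in the length of a computation. We achieve this by storing the memory of the computation in the multiplicities of the items. Each step then interacts, with few exceptions, only with the next one.

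A *stack program* has $\kappa$ stacks, an alphabet $\{0,\dots,K-1\}$ with $K\ge2$, and $\tau$ steps. Step $i$ is a push or a pop on a specified stack, together with a relation $\mathcal R_i\subseteq\{0,\dots,K-1\}^3$. At most $K$ different relations occur. The stacks start and end empty, and an empty stack is never popped, so every push has a matching pop. The program is *satisfiable* if there are states $\sigma_0,\dots,\sigma_\tau$ and symbols $a_1,\dots,a_\tau$ such that

- $\sigma_0=\sigma_\tau=0$;
- $(\sigma_{i-1},a_i,\sigma_i)\in\mathcal R_i$ for every $i$; and
- matching steps have equal symbols.

**Proposition 5** *For every $\kappa$ there is a constant $C$ with the following property. From a stack program with $\kappa$ stacks and $K^C\le\tau$, one can build in time $2^{O(\tau^{3/4})}$ a number $B$ and a list of BPP instances, each having*

$$m\le C\tau,\qquad c\le K^C\tau,\qquad n\le2^{O(\tau^{3/4})}.$$

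*The program is satisfiable if and only if one of the instances fits into $B$ bins.*

Proof. Given in Appendix E. □

**Theorem 2** *(i) Assume NLH. Let $k(\mu)$ be an integer function, computable in time polynomial in $\mu$, with $2\le k(\mu)\le\mu^{O(1)}$ and $k(\mu+1)\le2k(\mu)$. Then no algorithm, given $\mu$ and a BPP instance with $m\le\mu$ and $c\le\mu\,k(\mu)$, computes the optimal value in time $k(\mu)^{o(\mu)}n^{O(1)}$. In particular, the BPP cannot be solved in time $2^{o(c)}n^{O(1)}$.*

*(ii) Assume ETH. Then the BPP cannot be solved in time $2^{o(c/\log c)}n^{O(1)}$.*

Proof. Given in Appendix F. □

The instances in (i) satisfy $(2W/m)^m\le(2e\,k(\mu))^\mu$, so Theorem 1 solves them with factor $k(\mu)^{O(\mu)}$. The two theorems therefore match, up to the constant in the exponent. Under NLH, both $2^{O(c)}$ for arc-flow and $2^{O(W)}$ for pool are optimal in this sense. Arbitrarily large bins cost only a constant factor in the exponent, compared with bins of capacity $O(W)$.

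## 7 Conclusions and future research

We showed that the BPP and the CSP can be solved in time single-exponential in the largest item weight, whatever the capacity. Under NLH, the dependence on $W$ and $m$ is optimal when $W$ is polynomial in $m$. The structural reason is that bins holding many different items do not need to be packed explicitly.

Three questions remain open. The first is whether the factor $2^{O(W)}$ is attainable with an unrestricted number of bin capacities. The second is whether ETH alone excludes the factor $2^{o(c)}$. The third is practical. Our constants are large and we make no computational claim, but the pooling constraints (4) and (5) are simple. With smaller reserves and an explicit repair step, they could be tested as a heuristic companion to arc-flow or reflect.

## Appendix

### Appendix A Proof of Lemma 2

Call a bin *huge* if its capacity is at least $2W^4$. For each item weight $q$ we build one instance, by cutting every huge bin into pieces of capacity $qW^3$ and one last piece of capacity in $[qW^3,2qW^3)$. Any packing into the pieces is a packing into the original bins.

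Conversely, take a packing of the original instance, and let $U$ be the total capacity of the huge bins. There are at most $W$ weights, so for some $q$ the items of weight $q$ in the huge bins weigh at least $U/W$ in total. The instance built for $q$ has $N\le U/W^3$ pieces. These items therefore weigh at least $NW^2$. Set them aside.

Split the remaining content of each huge bin into $q$-bundles and a $q$-core, each of weight at most $W^2$. Put the core into the last piece of that bin. All free capacities of the pieces are now multiples of $q$.

Insert the bundles one at a time. The total free capacity is always at least $NW^2$, so some piece has room for the next bundle. Finally, the items of weight $q$ fill the remaining space exactly. □

### Appendix B Proof of Lemma 3

Let $\theta=4h^2$.

**Choice of the modulus.** The $|A|^2$ ordered pairs of elements of $A$ have fewer than $2W$ different sums. Let $q\le2W$ be a most frequent sum, and let $A'=\{a\in A: q-a\in A\}$. Then

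$$q>|A'|\ge\frac{|A|^2}{2W}\ge\frac{2W}{\theta}\ge\frac q\theta. \tag{6}$$

The elements of $A'$ are distinct nonzero residues modulo $q$, and $A'$ is closed under negation in $\mathbb Z_q$. Let $\Gamma$ be an inclusion-minimal subgroup of $\mathbb Z_q$ such that

$$|A'\cap\Gamma|\ge\frac{|A'|}{2}\Big(1+\frac{|\Gamma|}{q}\Big). \tag{7}$$

One exists, because $\mathbb Z_q$ satisfies (7). Define $g=g(A)=q/|\Gamma|$, so that $\Gamma$ consists of the multiples of $g$. By (6) and (7), $|\Gamma|\ge q/(2\theta)$. Hence $g\le2\theta\le h^4$.

**Claim.** *Let $E\subseteq A'$ be closed under negation, with $|E|\le W/(4\theta^2)$. Then every element of $\Gamma$ is a sum of at most $12\theta$ elements of $Y=(A'\cap\Gamma)\setminus E$, with repetitions allowed.*

By (6), $|E|\le|A'|/(8\theta)\le|A'|/(4g)$. A proper subgroup of $\Gamma$ has at most $|\Gamma|/2$ elements and violates (7). It therefore misses more than $|A'|/(4g)$ elements of $A'\cap\Gamma$, and so it cannot contain $Y$. Thus $Y$ generates $\Gamma$. Moreover, $|Y|\ge|A'|/4\ge q/(4\theta)$.

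The undirected Cayley graph of $\Gamma$ with generators $Y$ is then connected, has at most $q$ vertices, and has degree at least $q/(4\theta)$. On a shortest path, the vertices at distances $0,3,6,\dots$ from the start have pairwise disjoint neighborhoods. The diameter is hence at most $12\theta$, which proves the claim.

**Keys.** Let $N\le2\nu W$ be the number of bins. Let $M$ be the least multiple of $|\Gamma|$ with $M\ge N$, so that $M\le4\nu W$. Put $R=1536\,\theta^3\nu$. Since $2R=196608\,h^6\nu\le h^{15}\nu$, we can take two disjoint supplies, each with $R$ copies of every weight in $A'$.

From the first supply we build $2M$ disjoint *keys*. A key is a possibly empty group of at most $12\theta$ items with weights in $A'\cap\Gamma$. We require each element of $\Gamma$ to be the weight, modulo $q$, of exactly $2M/|\Gamma|$ keys.

We build the keys one at a time. At any moment, at most $24\theta M\le96\theta\nu W$ items have been used. Hence at most $W/(8\theta^2)$ weights have lost more than $R/2$ copies. Let $E$ consist of these weights and their negatives modulo $q$. Every other weight of $A'$ still has at least $R/2\ge12\theta$ copies, so the claim provides the next key.

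**Pairs.** We arrange the second supply into *pairs* $\{a,q-a\}$, each of weight $q$. This is possible also for $a=q/2$, since $R$ is even. Let $G=24\theta W$, which is at most $h^6W$. By (6), the total weight of the pairs is

$$R\,|A'|\,q/2\ \ge\ 2RW^2/\theta^2\ \ge\ 2GN. \tag{8}$$

The pairs are packed last. The instance is tight, so (8) shows that until then some bin always has free capacity at least $2G$.

**Packing the other items.** All capacities, keys, and pairs are multiples of $g$. Hence the items outside the keys and the pairs have total weight divisible by $g$. By Remark 1 they split into $g$-bundles, each of weight at most $gW\le G$.

Put each bundle into a bin whose free capacity is at least $2G$. Afterwards, the free capacities $u_1,\dots,u_N$ are multiples of $g$, and each is at least $G$. Their sum is the weight of the keys and the pairs, so

$$\sum_{i=1}^Nu_i\equiv\frac{M}{|\Gamma|}\cdot2\sum_{\gamma\in\Gamma}\gamma\equiv0\pmod q .$$

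The last congruence holds because negation permutes $\Gamma$.

**Packing the keys.** Set $u_i=0$ for $N<i\le M$. The map $\phi(x)=gx \bmod q$ is a homomorphism from $\mathbb Z_M$ onto $\Gamma$. Choose $e_i\in\mathbb Z_M$ with $\phi(e_i)\equiv u_i$. The sum of the $e_i$ lies in the kernel of $\phi$, so after subtracting it from $e_1$ we may assume that it is 0.

Take $x_i$ and $y_i$ from Lemma 1, and give index $i$ two keys with residues $\phi(x_i)$ and $\phi(y_i)$. Every residue is requested exactly $2M/|\Gamma|$ times, so every key is used once. The two keys of index $i$ weigh at most $G$ together, and their weight is congruent to $u_i$ modulo $q$.

For $i\le N$, put these two keys into bin $i$. All free capacities become multiples of $q$. For $i>N$, the two keys together weigh a multiple of $q$, and we put them into a bin whose free capacity is at least $2G$. The pairs then fill the remaining space exactly. □

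### Appendix C Proof of Proposition 2

Fix a packing. For $s=1,\dots,S$ in this order, we move some of its bins into pool $s$.

**Forming pool $s$.** Write $h=h_s$. A bin is *eligible* if it is in no pool so far and has capacity at least $h^7W$. For each eligible bin and each $g\le h^4$, fix a $g$-core of its content. Call an item *protected* if it belongs to one of these cores. A bin has at most $h^8$ protected items.

A *run* starts with all items unmarked. A type is *rich* once at least $h^{16}$ of its items are marked. As long as some eligible bin contains $h^{16}$ unmarked, unprotected items whose types are not rich, we mark exactly $h^{16}$ such items in it. Every type receives fewer than $2h^{16}$ marks. A run therefore has fewer than $2m$ rounds and touches at most $2W$ bins.

If the run ends with at least $m/2^s$ rich types, we move the touched bins into pool $s$ and start a new run. Otherwise we stop. Let $\nu_s$ be the number of successful runs. Then pool $s$ has at most $2W\nu_s$ bins.

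**The set $A_s$.** If $\nu_s=0$, choose any $A_s$ of the required size. Otherwise, call a type *popular* if it was rich in at least $\nu_s/2^{s+1}$ successful runs.

There are at least $\nu_sm/2^s$ incidences between successful runs and their rich types. The types that are not popular account for at most $\nu_sm/2^{s+1}$ of them, and a popular type accounts for at most $\nu_s$. Hence there are at least $m/2^{s+1}$ popular types, and we choose $A_s$ among them. Each type in $A_s$ has at least $h^{16}\nu_s/2^{s+1}\ge h^{15}\nu_s$ unprotected items in pool $s$.

**The set $H_s$.** Let $H_s$ consist of the types that were rich in the last, unsuccessful run, together with the types of weight less than $W/h$. Then

$$|H_s|<\frac{m}{2^s}+\frac{m}{2^{s+1}}, \tag{9}$$

and in particular $H_S=\emptyset$.

Consider a bin outside pools $1,\dots,s$, and its items with types outside $H_s$. If its capacity is less than $h^7W$, it has fewer than $h^8$ such items. Otherwise, at most $h^{16}+h^8$ of them are unmarked at the end of the last run. Over all bins, that run marked at most $mh^{16}$ items with types outside $H_s$. We have shown:

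> $(*)$ Any $R$ bins outside pools $1,\dots,s$ contain together at most $(2R+m)h_s^{16}$ items with types outside $H_s$.

**The levels.** Let $\ell(j)$ be the least $s$ such that $j\notin H_s$ and $j\notin A_{s'}$ for all $s'>s$. The value $s=S$ always qualifies.

If $\ell(j)=s>1$, then $j\in H_{s-1}\cup A_s$. By (9) and $|A_s|\le5m/2^s$, at most $8m/2^s$ types have level $s$. This is also true for $s=1$. Hence $\sum_j\ell(j)\le\sum_s8ms/2^s\le16m$, and we have a layout.

**The solution.** Each unpooled bin adds one unit to the $\xi$ variable of its content. Each bin of pool $s$ adds one unit to the $\eta$ variable of its fixed $g_s$-core. These cores consist of protected items, so the pool still contains $\nu_s$ reserves. Its other items are counted by $z_{sj}$, and $v_s$ is determined by (4). All bins are full, so (2)–(5) hold.

**Lightness.** Take $R$ distinct variables with positive value. Distinct $\xi$ and $\eta$ variables come from distinct bins. Fix $s$, and sum the entries of the $R$ columns over the item rows of level $s$. These types lie outside $H_s$.

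- The columns that come from bins outside pools $1,\dots,s$ are covered by $(*)$, because a core is part of its bin.
- A core from pools $1,\dots,s$, or a $z$ variable, contributes at most $h_s^4$.
- A type of level $s$ can lie in $A_{s'}$ only if $s'\le s$. So the $\nu$ variables contribute at most $m\sum_{s'\le s}h_{s'}^{15}\le mh_s^{16}$ together.

The sum is at most $2(R+m)h_s^{16}$. The item rows thus contribute at most $2(R+m)\sum_s1/h_s\le R+m$ to the total norm.

In rows (4) and (5), each column has at most two nonzero entries, and neither exceeds the unit of its row in absolute value. These rows contribute at most $2R$. The total norm is at most $3(R+m)$. □

### Appendix D Proofs of Propositions 3 and 4

**Proof of Proposition 3.** We group the variables into classes. Class $t\ge1$ consists of those in row $t$ of (2), and class 0 of all the others.

Let $U=\sum_tb_tc_t$. By (5), the $z$ and $\nu$ variables sum to at most $U$. By (4), the $v$ variables sum to at most $2WU$. We add a variable with zero column to class 0, and require this class to sum to $b_0=(2W+2)U$. A solution is now a multiset with $b_t$ variables from each class $t=0,\dots,T$, whose columns add up to the right-hand side $f$ of (3)–(5).

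A *part of depth $i$* is a multiset with $\lfloor b_t/2^i\rfloor$ variables from each class $t$. Its *sum* is the sum of its columns. Let $\rho=3(2r+T+1+m)$.

*Splitting a part.* Consider a part of depth $i$ contained in a light solution. Set aside one variable from each class of odd size. Their columns have total norm at most $\rho$.

Pair the rest within classes, matching two copies of the same variable whenever possible. The remaining, unequal pairs involve pairwise distinct variables. Let $D_p$ be the difference of the two columns in unequal pair $p$.

Following Bárány and Grinberg (1981), take a vertex of the nonempty polytope

$$\Big\{x:\ \sum\nolimits_px_pD_p=0,\ \ -1\le x_p\le1\Big\}.$$

At most $r$ of its coordinates differ from $\pm1$. Round each of them to a nearest sign. The resulting signed sum of the $D_p$ has norm at most the total norm of $2r$ columns of distinct variables, and so at most $\rho$.

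Distribute each unequal pair according to its sign, and each equal pair evenly. This gives two parts of depth $i+1$ whose sums differ by at most $\rho$. If the sum of the original part is within $2\rho$ of $f/2^i$, then the sum of each new part is within $(2\rho+\rho+\rho)/2=2\rho$ of $f/2^{i+1}$. By induction, this bound holds for every part obtained by splitting a light solution repeatedly.

*The algorithm.* Let $I$ be the least integer with $2^I>\max_tb_t$, and let $\mathcal F_I=\{0\}$. For $i=I-1,\dots,0$, compute $\mathcal F_i$ as follows.

1. Form all sums of two vectors of $\mathcal F_{i+1}$.
2. For each class $t$ with $\lfloor b_t/2^i\rfloor$ odd, in turn, add one column of class $t$ and norm at most $\rho$, in all possible ways.

After each of these operations, discard the vectors at distance more than $3\rho$ from $f/2^i$. Accept if $f\in\mathcal F_0$.

Every vector of $\mathcal F_i$ is the sum of a part of depth $i$, so acceptance implies that a solution exists. Conversely, suppose that a light solution exists. Each intermediate vector needed to rebuild it is the sum of one of its parts, minus some of the columns that were set aside. Such a vector is within $3\rho$ of $f/2^i$, so it is kept, and the algorithm accepts.

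*Running time.* We count the integer points $x$ within distance $3\rho$ of a given center $y$. The integers $\lfloor|x_i-y_i|/\Delta_i\rfloor$ sum to at most $3\rho$, and each of them leaves at most $2\Delta_i$ choices for $x_i$. The count is therefore at most

$$V=\binom{3\rho+r}{r}\prod_{i=1}^r2\Delta_i .$$

The columns of norm at most $\rho$ are found by testing the integer points of the ball around 0. The running time is thus polynomial in $V$, $W$, and the input length.

Since $m\le r=O(m)$, the binomial coefficient is $(2+T/m)^{O(m)}$. By (1) and $\sum_j\ell(j)\le16m$, the units of the item rows have product at most $(2^{17}\lceil W/m\rceil)^{17m}$. The other units have product $(2W)^{O(S)}$. This is $(2W/m)^{O(m)}$, because

$$S\log(2W)=S\log(2W/m)+S\log m=O(m\log(2W/m)).$$

Hence $V$ and $W$ are both at most $((2W+T)/m)^{O(m)}$. □

**Proof of Proposition 4.** Include a type of weight 1, with demand 0 if there is none. Add to class 0 a variable that creates dummy items: its only coefficient is $-1$, in row (3) of that type. In any solution its value is at most $U$, so $b_0$ remains large enough. Add to each class $t\ge1$ a variable with zero column, which counts the unused bins. Charge $p_t$ for each unit of a $\xi$ or $\eta$ variable of class $t$.

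By the proof of Proposition 1, any solution yields a packing of the same cost. Conversely, fill the used bins of an optimal packing with dummy items, and apply Appendix C. This gives a solution of the same cost. It is light, because the dummy variable counts like a $z$ variable in the estimate.

It remains to store a least cost with each vector in the algorithm above, and to take the best value over all layouts. □

### Appendix E Proof of Proposition 5

Constants in this appendix may depend on $\kappa$. We use two classical devices: stacks stored as integers (Minsky 1961), and weights built from digits (Garey and Johnson 1979).

**Registers.** Let $L=\lceil\sqrt\tau\rceil$. For each stack, choose a residue modulo $L$ such that at most a fraction $1/L$ of its pushes occur at a height with that residue. Call these pushes, and their matching pops, *cut* steps. There are at most $\sqrt\tau$ cut pairs in total.

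Give each stack a non-negative integer register, equal to 0 at the start and at the end. Give each cut pair a non-negative integer $y$. A step with symbol $a$ leaves the registers of the other stacks unchanged. It changes its own register from $z$ to $z'$ as in Table 1.

Table 1: Register equations, and the vectors that implement them

| step | equations | nonzero entries of the transfer vector |
|---|---|---|
| ordinary push | $z'=Kz+a$ | register input 1, register output $K$ |
| ordinary pop | $z=Kz'+a$ | register input $K$, register output 1 |
| cut push | $y=z,\ z'=a$ | register input 1, long output 1 |
| cut pop | $z=a,\ z'=y$ | long input 1, register output 1 |

For given symbols, these equations have a solution if and only if matching steps have equal symbols.

Suppose first that the equations hold. We show, by induction on the nesting, that each matched pair has equal symbols and restores its register. The inner pairs restore the register, so its value after the push equals its value before the pop. For an ordinary pair, the conclusion follows from the uniqueness of division by $K$. For a cut pair it is immediate.

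Conversely, suppose that matching symbols agree. Let the register hold, in base $K$, the symbols from the latest cut push still on the stack up to the top, or the whole stack if there is no such push. This satisfies the equations, and all values are less than $K^L$.

**Wires.** There is a *short wire* $(i,u)$ for each $i=0,\dots,\tau$ and $u=0,\dots,\kappa$. It is an output of step $i$ and an input of step $i+1$, when these steps exist. It carries the state if $u=0$, and register $u$ otherwise. Each cut pair has a *long wire* that carries $y$. It is an output of the push and an input of the pop.

The *color* of $(i,u)$ consists of $u$, the parity of $i$, and a flag telling whether at least one of steps $i$ and $i+1$ is cut. All long wires share one further color. There are $O(1)$ colors, and the wires of a step have distinct colors.

The *position* $\pi(e)$ of a short wire $e$ is its rank, in order of $i$, among the wires of its color. Flagged wires have positions at most $4L$. The long wires receive positions $\Lambda,2\Lambda,3\Lambda,\dots$, where $\Lambda=8(\kappa+1)KL+1$. All positions are $O(K\tau)$. Let $\Pi_i$ be $K$ times the sum of the positions of the wires of step $i$, and let $\Pi=\max_i\Pi_i=O(K^2\tau)$.

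**Vectors.** Each step owns $D=\kappa K^L+1$ bins, and $B=\tau D$. One of these bins is *main*, and the others are *transfer* bins. Each bin selects a vector $x$, which has an entry $x_e\in\{0,\dots,K\}$ for each wire $e$ of its step. Unspecified entries are 0.

- The main bin of step $i$ selects a triple $(\sigma,a,\sigma')\in\mathcal R_i$. Its vector has $\sigma$ on the state input and $\sigma'$ on the state output. It has $a$ on the register output of the active stack for a push, or on its register input for a pop.
- A transfer bin selects the zero vector, or the vector of Table 1 for the active stack, or the vector with 1 on the input and the output of one other register.

The *kind* of a bin records whether it is main, its operation and stack, whether its step is cut, the colors of its inputs and outputs, and its relation. The kind determines the available vectors. We number the kinds $0,\dots,J$, where $J=O(K)$.

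Wire items come in two *flavors*, 0 and 1. At an output $e$, a vector $x$ *requests* $x_e$ items of flavor 1 and $K-x_e$ items of flavor 0, all of the color of $e$. At an input, the two flavors are exchanged. No items of other colors are requested.

**Items.** There are three families.

- Each of the $B$ bins has one *anchor*, which records its kind and its step.
- Each wire has $DK$ items of each flavor. As an exception, wires $(0,u)$ have only the items of flavor 1, and wires $(\tau,u)$ only those of flavor 0.
- Each kind has one *selector* type for each of its vectors. There are $O(K^4)$ selector types.

Table 2: Digits of the items and of the capacity

| digit | anchor of kind $j$ and step $i$ | selector of kind $j$ and vector $x$ | item of wire $e$ | target |
|---|---|---|---|---|
| anchor | 1 | 0 | 0 | 1 |
| selector | 0 | 1 | 0 | 1 |
| kind | $j$ | $J-j$ | 0 | $J$ |
| one per color and flavor | 0 | $K$ minus the request of $x$ | 1 in its own digit | $K$ |
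| position | $\Pi-\Pi_i$ | 0 | $\pi(e)$ | $\Pi$ |

A weight is obtained by reading the digits of Table 2 in a mixed radix, where the radix of each digit is its target plus one. The capacity is obtained from the targets in the same way. Thus $c\le K^{O(1)}\tau$.

We try all selector demands in $\{0,\dots,B\}$. We keep an instance only if, for every digit, the total over all items equals $B$ times the target.

Take $C\ge20$, so that $K^5\le\tau^{1/4}$. The number of instances is $(B+1)^{O(K^4)}=2^{O(K^5\sqrt\tau)}=2^{O(\tau^{3/4})}$. Each instance has $O(\tau)$ item types and $O(BK)=2^{O(\tau^{3/4})}$ items. The stated bounds hold once $C$ is large enough.

**From a satisfying assignment to a packing.** Take register values less than $K^L$ that satisfy Table 1. At each step, the values of the wires are the sum of one main vector and at most $\kappa K^L$ nonzero transfer vectors. The other transfer bins select zero.

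Put into each bin its anchor, the selector of its vector, and the requested items, taken from the wires of its step. A wire of value $z$ gives $z$ items of flavor 1 to its output end and $DK-z$ to its input end. For flavor 0 these numbers are exchanged. The wires with only one end have value 0. So all wire items are used, and each bin meets every target. The corresponding selector demands occur in our list.

**From a packing to a satisfying assignment.** Consider a packing of a listed instance into $B$ bins. No bin can exceed the target in the most significant digit, since it would then weigh more than $c$. By the condition on the totals, every bin meets that target exactly. The same argument applies to each following digit in turn.

Hence every bin contains one anchor, say of step $i$, and one selector of the same kind. It contains exactly the requested numbers of items of each color and flavor, and their positions sum to $\Pi_i$. We show that these items belong to the wires of step $i$.

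In a bin of a cut step, there are $2(\kappa+1)K$ short items, and all are flagged. Their positions sum to less than $\Lambda$, and so does the short part of $\Pi_i$. Long positions are multiples of $\Lambda$. The position equation therefore holds separately for the short items and for the long items. Bins of ordinary steps contain no long items.

We treat the long wires by induction on their position. Suppose that the bins at the ends of each earlier long wire use only that wire. They then use all its $2DK$ items. In a bin at an end of the next wire $e$, the $K$ long items thus have positions at least $\pi(e)$, with sum $K\pi(e)$. They all belong to $e$.

We treat the short wires by induction on $i$. Suppose that the bins of all steps before $i$ use only their own wires. Then the wires $(i',u)$ with $i'\le i-2$ are exhausted. Let $e$ be a short wire of step $i$. Colors record parity, so any item of the color of $e$ in a bin of step $i$ has position at least $\pi(e)$. The position equation forces equality for all these items, and so they belong to the wires of step $i$.

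Finally, let $z$ be the sum of the entries $x_e$ over the bins at the output end of a wire $e$. These bins use $DK-z$ items of flavor 0. The other $z$ go to the input end, where the entries $x_e$ therefore also sum to $z$. For a wire with only one end, the sum is 0.

So each wire has a well-defined value. At each step, these values are the sum of one main vector and some transfer vectors. They satisfy the relation $\mathcal R_i$ and the register equations, and the program is satisfiable. □

### Appendix F Proof of Theorem 2

**Part (i).** Let $\mathcal L$ and $\delta$ be as in NLH.

*From a machine to stack programs.* Replace each tape by two stacks, and code all symbols, including bottom markers, in binary. Then $\mathcal L$ is accepted in $O(N)$ moves by a nondeterministic finite control with a constant number $\kappa$ of binary stacks. The machine starts with its coded input on the first stack, and it empties all stacks before accepting.

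We group the bits into words of $\beta$ bits, where $1\le\beta=O(\log N)$, as in the linear speed-up theorem (Hartmanis and Stearns 1965). The control keeps the top of each stack in a buffer. When a buffer reaches $2\beta$ bits, its older $\beta$ bits are pushed as one word. When a bit is needed from an empty buffer, one word is popped. A buffer holds $\beta$ bits after either operation, so a computation with $O(N)$ moves performs $O(N/\beta)$ word operations.

The enlarged control has $2^{O(\beta)}$ states. For each of the $2\kappa$ word operations, we compute a relation in time $2^{O(\beta)}$. It contains $(\sigma,a,\sigma')$ if the control can pass from $\sigma$ to $\sigma'$ by moves within the buffers, followed by that operation with word $a$.

We write one program for each legal sequence of $O(N/\beta)$ word operations. Its first steps push the words of the input and set the initial state. The relation of its last step also requires the control to go on to acceptance, and then sets the state to 0.

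For a constant $C_1$ that depends only on $\mathcal L$, we obtain at most $2^{C_1N/\beta}$ programs, with

$$K=2^{C_1\beta},\qquad N/\beta-1\le\tau\le C_1N/\beta .$$

The input belongs to $\mathcal L$ if and only if one of them is satisfiable.

*Choice of the parameters.* Let $C$ be the constant of Proposition 5. Let $\alpha\ge1$ be such that $k(\mu)\le\mu^\alpha$ for large $\mu$. Define the constants

$$\beta_0=\lceil2C_1/\delta\rceil,\qquad \gamma=\frac1{3\alpha CC_1},\qquad C_2=\max\{C,2^{CC_1\beta_0}\},\qquad \lambda=\frac{C_1C_2}{\gamma}.$$

For large $N$, let $\mu$ be the least integer with $\mu\log k(\mu)\ge\lambda N$, and write $k=k(\mu)$. We have $\mu\le2(\mu-1)$ and $\log k\le2\log k(\mu-1)$. By minimality, $\mu\log k\le4\lambda N$.

Take $\beta=\beta_0+\lfloor\gamma\log k\rfloor$. Then $\beta\ge\gamma\log k$, and hence

$$\tau\le\frac{C_1N}{\gamma\log k}\le\frac{\mu}{C_2},\qquad K^C\le C_2\,k^{1/(3\alpha)}=O(N^{1/3}).$$

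Since $\tau=\Omega(N/\log N)$, Proposition 5 applies for large $N$. Its instances have $m\le C\tau\le\mu$ and $c\le K^C\tau\le\mu k$.

There are at most $2^{\delta N/2+o(N)}$ instances in all, and each has $2^{o(N)}$ items. An algorithm with running time $k^{o(\mu)}n^{O(1)}$ would solve each of them in time $2^{o(N)}$. It would decide $\mathcal L$ in time $O(2^{\delta N})$, contrary to NLH. The last statement of (i) is the case $k\equiv2$.

**Part (ii).** ETH implies that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al. 2001). From such a formula we build one program with three stacks and constant $K$. It has three phases.

1. It pushes the truth value of every literal occurrence onto the first stack, grouped by variable. The state remembers the value chosen for the current variable.
2. It sorts these bits into clause order by radix sort. A pass moves each bit to the second or the third stack, according to one binary digit of its clause number, and then moves both stacks back. Each bit is moved twice, so the pass is stable. The sequence of operations depends only on the formula.
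3. It pops the bits clause by clause, and requires a true literal in each clause.

The program is satisfiable if and only if the formula is, and it has $\tau=O(N\log N)$ steps. Proposition 5 gives $2^{o(N)}$ instances, each with $2^{o(N)}$ items and $c=O(N\log N)$. An algorithm with running time $2^{o(c/\log c)}n^{O(1)}$ would solve all of them in time $2^{o(N)}$, contrary to ETH. □
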